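# Memory Barriers to Affine-Invariant High-Probability Bounds for One-Pass Heavy-Tailed Gradient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust stochastic Frank-Wolfe algorithms obtain logarithmic dependence on the failure probability $\delta$ by replacing the mini-batch average with a robust estimator, usually at the cost of affine invariance. We show that this cost is tied to memory. Consider one-pass estimators in $\mathbb R^d$ that must have error $\epsilon$ relative to an *unknown* norm bounding the weak $(1+\beta)$-th moments of the noise, where $\beta\in(0,1]$. The average needs $O((d/(\delta\epsilon^{1+\beta}))^{1/\beta})$ samples. For large $d$, $\epsilon\le1$ and $\delta\le1/8$, we prove that this is optimal up to a constant factor in two models. The first has i.i.d. samples, semialgebraic updates and at most $d^2/40$ stored real numbers. The second has independent, not necessarily identically distributed samples, arbitrary updates, $d^{2-\gamma}$ stored bits for a fixed $\gamma>0$, inverse-polynomial $\epsilon$ and $\delta$, and a quasi-polynomial condition number. In contrast, storing $O(d^2\log(d/\delta))$ numbers reduces the sample size to $O(d\log(d/\delta)\epsilon^{-(1+\beta)/\beta})$.

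## 1 INTRODUCTION

Consider the constrained stochastic optimization problem

$$\min_{x\in\mathcal X}\ \{f(x):=\mathbb E[F(x,\xi)]\},\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is compact and convex. A stochastic Frank-Wolfe step draws $G_1,\dots,G_n$ from a stochastic first-order oracle (SFO), forms an estimate $\widehat G$ of the gradient $\mu$, and passes it to a linear minimization oracle (LMO). Two attractions of the method are its small memory and its invariance under affine changes of coordinates [Jaggi, 2013].

The mini-batch average keeps both properties, but under heavy tails its sample size is polynomial in $1/\delta$. Tang et al. [2022] obtain logarithmic dependence by using clipping or the estimator of Cherapanamjeri et al. [2022]. Both rely on Euclidean lengths, so their guarantees deteriorate in badly scaled coordinates. We ask whether one estimator can combine affine invariance, small memory and high confidence.

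Throughout, $\beta\in(0,1]$ is fixed and $p=1+\beta$. The coordinate-free form of the weak moment condition in Tang et al. [2022] is the following.

**Assumption 1.1.** The vectors $G_1,\dots,G_n\in\mathbb R^d$ are independent with common mean $\mu$, and $\sigma$ is a norm such that $\mathbb E|\langle G_t-\mu,v\rangle|^{p}\le\sigma(v)^{p}$ for all $t$ and $v$.

**Definition 1.2.** Let $\sigma^*$ denote the dual norm. An estimator that is not given $\sigma$ is *$(\epsilon,\delta)$-accurate* on a class of instances of Assumption 1.1 if every instance in the class satisfies

$$\mathbb P\big(\sigma^*(\widehat G-\mu)>\epsilon\big)\le\delta .$$

If $\sigma$ has unit ball $\mathcal X-\mathcal X$, then $\sigma^*(\widehat G-\mu)$ bounds the suboptimality of the point returned by the LMO for the linear function $\langle\mu,\cdot\rangle$. If $\beta=1$ and $\sigma(v)^2=v^\top\Sigma v$ for a covariance bound $\Sigma$, it is the Mahalanobis error.

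**Our contributions.** In two models of one-pass computation, we show that no estimator with sub-quadratic memory improves on the average by more than a constant factor. We also give an estimator with nearly quadratic memory whose sample size is nearly linear in $d$ and logarithmic in $1/\delta$. For $\beta<1$ the gap is already present at constant confidence, where it is $d^{1/\beta}$ against $d\log d$.

| Estimator | Samples | Memory | Sample size |
|---|---|---|---|
| Average (Proposition 3.1) | independent | $d$ numbers | $O\big((d/(\delta\epsilon^{p}))^{1/\beta}\big)$ |
| Any semialgebraic one (Theorem 3.2) | i.i.d. | $d^2/40$ numbers | $\Omega\big((d/(\delta\epsilon^{p}))^{1/\beta}\big)$ |
| Any (Theorem 3.3) | independent | $d^{2-\gamma}$ bits | $\Omega\big((d/(\delta\epsilon^{p}))^{1/\beta}\big)$ |
| Algorithm 1 (Theorem 3.4) | independent | $O(d^2\log\frac d\delta)$ numbers | $O\big(d\log(\frac d\delta)\,\epsilon^{-p/\beta}\big)$ |

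*Table 1: Sample sizes for $(\epsilon,\delta)$-accuracy. The third row requires inverse-polynomial $\epsilon,\delta$ and holds with condition number $e^{O(\log^2d)}$.*

### 1.1 RELATED WORKS

**Heavy tails.** Catoni [2012] showed that Chebyshev's inequality is essentially sharp for the average. Tsai et al. [2022], Das et al. [2024] and Liu [2026] prove high-probability bounds for clipped methods that store $O(d)$ numbers. Zhang et al. [2026] obtain sharp rates with unrestricted computation. These results use a known norm. The closest statistical work is Chen and Cherapanamjeri [2023], who study affine-equivariant estimation with finite variance and no memory limit. Theorem 3.4 gives a sample size of the same type under infinite variance.

**Memory.** Diakonikolas et al. [2022] give outlier-robust Euclidean estimators with nearly linear memory. Memory lower bounds are known for parity learning [Raz, 2019], linear prediction [Dagan et al., 2019], high-precision regression [Sharan et al., 2019; OpenAI, 2026] and robust mean testing [arXiv:2612.42591]. We know of no earlier result in which a memory limit forces polynomial dependence on $1/\delta$ for a mean that can be estimated at constant confidence in linear memory.

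**Techniques.** Lemma 4.1 adapts the subspace progress argument of Raz [2019]. Lemma 4.4 is an indistinguishability version of the regression bounds above, amplified by a tree in the manner of Goldreich et al. [1986]. The proof of Theorem 3.3 borrows two ideas: independent keys enforce non-signaling behavior [Kalai et al., 2014], and such behavior can be forced to be linear [Chiesa et al., 2018]. Algorithm 1 combines a scatter equation in the style of Maronna [1976], the reweighting idea of Cohen et al. [2015], and the Lewis-weight arguments of Talagrand [1990] and Cohen and Peng [2015].

## 2 ONE-PASS GRADIENT ESTIMATORS

We write $\|\cdot\|$ for the Euclidean norm. The constants $c,C$ may change from line to line.

**Definition 2.1.** A *one-pass estimator* starts from a fixed state $z_0$, computes $z_t=\Phi_t(z_{t-1},G_t)$, and returns $\Psi(z_n)$. All of these may depend measurably on a random seed, which is not counted as memory.

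(a) It is *tame with $s$ registers* if $z_t\in\mathbb R^s$ and, for each seed, the maps are semialgebraic or, more generally, definable in one o-minimal expansion of the real field.

(b) It *uses $s$ bits* if $z_t\in\{0,1\}^s$. The maps are then arbitrary measurable functions.

Tame updates include exact arithmetic, branching, clipping, medians, eigendecompositions and semidefinite programs. The restriction prevents packing many real numbers into one register.

Finite memory requires a bounded range. We call an instance *$\kappa$-bounded* if $\|\mu\|\le1$ and $\|v\|/\kappa\le\sigma(v)\le\|v\|$ for all $v$.

We now describe the estimator with nearly quadratic memory. Fix $\tau>0$ and nonzero vectors $y_1,\dots,y_k$. For $c\in[0,\infty)^k$, put

$$Q(c)=\sum_ic_iy_iy_i^\top,\qquad r_i(c)=\lim_{\lambda\downarrow0}\big(y_i^\top(Q(c)+\lambda I)^{-1}y_i\big)^{1/2}\in(0,\infty].$$

Call $c$ *feasible* if

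$$c_i\le\min\{1/r_i(c),\ \tau/r_i(c)^2\}\quad\text{for all }i.\tag{2}$$

We show in Section 5 that there is a coordinatewise greatest feasible vector.

**Algorithm 1** (Affine-equivariant trimmed average)

1. Set $1/\tau=C\log(d/\delta)$, $k=\lceil2(d+1)/\tau\rceil$ and $h=\lceil(48/\epsilon)^{p/\beta}\rceil$.
2. Store the averages $Y_1,\dots,Y_k$ of $k$ consecutive groups of $h$ samples.
3. Let $c$ be the greatest feasible vector for $y_i=(Y_i,1)\in\mathbb R^{d+1}$.
4. Return the average of those $Y_i$ with $r_i(c)\le\tau$.

## 3 MAIN RESULTS

We take $\epsilon\in(0,1]$ and $\delta\in(0,1/8]$ throughout. We begin with the benchmark.

**Proposition 3.1.** *The average is $(\epsilon,\delta)$-accurate on all instances of Assumption 1.1 if $n\ge(4d/(\delta\epsilon^p))^{1/\beta}$.*

Our two lower bounds match it in $d$, $\epsilon$ and $\delta$.

**Theorem 3.2.** *Let $d\ge24$. If a tame estimator with at most $d^2/40$ registers is $(\epsilon,\delta)$-accurate on all i.i.d. instances, then*

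$$n\ge c\left(\frac{d}{\delta\epsilon^{p}}\right)^{1/\beta},\tag{3}$$

*where $c>0$ depends only on $\beta$.*

**Theorem 3.3.** *Fix $\gamma\in(0,1)$ and $A\ge1$. There are positive constants $c,C,d_0$, depending only on $\beta,\gamma,A$, with the following property. Let $d\ge d_0$, $\epsilon,\delta\ge d^{-A}$ and $\kappa\ge\exp(C\log^2d)$. If an estimator using at most $d^{2-\gamma}$ bits is $(\epsilon,\delta)$-accurate on all $\kappa$-bounded instances, including those that are not identically distributed, then (3) holds.*

For $\beta=1$, both proofs use only norms of the form $(v^\top\Sigma v)^{1/2}$. They therefore give $n\ge cd/(\delta\epsilon^2)$ for the Mahalanobis error.

**Theorem 3.4.** *Algorithm 1 is tame, affine-equivariant and $(\epsilon,\delta)$-accurate on all instances of Assumption 1.1. It uses*

$$O\big(d\log(d/\delta)\,\epsilon^{-p/\beta}\big)\ \text{samples}\qquad\text{and}\qquad O\big(d^2\log(d/\delta)\big)\ \text{registers}.$$

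*On $\kappa$-bounded instances, a rounded version with $O(\log(2d\kappa/\epsilon))$ bits per register is also $(\epsilon,\delta)$-accurate. The implied constants depend only on $\beta$.*

The barrier appears in a single Frank-Wolfe step.

**Corollary 3.5.** *Let $d\ge24$, and fix a tame estimator on $\mathbb R^{d+1}$ with at most $d^2/40$ registers. Suppose that for every compact convex $\mathcal X$, every linear $f$, and all i.i.d. unbiased stochastic gradients with*

$$\sup_{x,x'\in\mathcal X}\mathbb E|\langle G_t-\nabla f,x-x'\rangle|^p\le1,$$

*all minimizers of $\langle\widehat G,\cdot\rangle$ over $\mathcal X$ are $\epsilon$-optimal for (1) with probability at least $1-\delta$. Then (3) holds.*

Under exact equivariance the conclusion is structural.

**Corollary 3.6.** *Let $d\ge24$. A deterministic tame estimator with at most $d^2/40$ registers that commutes with all invertible affine maps equals $\sum_tw_tG_t$ almost everywhere, for fixed real weights with $\sum_tw_t=1$.*

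**Remark 3.7 (Scope).** The lower bounds concern estimators that do not see the feasible set, as is the case for those in Tang et al. [2022]. If $\sigma^*$ can be evaluated, for instance through extra LMO calls, then median-of-means in that norm gives logarithmic confidence with $O(d\log(1/\delta))$ numbers [Hsu and Sabato, 2016].

**Remark 3.8 (What remains open).** We do not prove (3) for i.i.d. samples with arbitrary updates. We also make no claim about the running time of Algorithm 1.

## 4 HIDING A SUBSPACE IN A STREAM

Our hard instances lie very close to an unknown subspace, and their outliers point away from it. These outliers are large in $\sigma^*$ but tiny in Euclidean length. This section shows that a small-memory algorithm cannot react to them.

### 4.1 TAME UPDATES

We use three standard facts [van den Dries, 1998]. The domain of a definable map has a finite partition into definable $C^2$ manifolds on which the map is $C^2$. A definable subset of a manifold either has interior or has lower dimension, and its boundary always has lower dimension. Dimension is additive over fibers of equal dimension.

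Fix a deterministic tame algorithm, and regard $\Psi$ as a last step that reads no input. Suppose that $z_{t-1}$ ranges over a definable manifold $\mathcal M$, starting with $\{z_0\}$. Then $\mathcal M\times\mathbb R^d$ is the union of a closed null set and finitely many disjoint open definable pieces. On each piece, $\Phi_t$ is a $C^2$ submersion into a definable manifold.

To see this, first discard the points where $\Phi_t$ is not locally $C^2$ of constant rank. Partition the image of the rank-$r$ part into manifolds. Then discard the preimages of the manifolds of dimension below $r$, and the boundaries of the other preimages.

Repeat the construction at the next step for each manifold obtained. Call an input stream *regular* if it never meets a discarded set. Regular inputs form an open set of full measure, on which the output is $C^2$. Regularity is decided by a tame algorithm with one extra register, which records the pieces visited.

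**Lemma 4.1.** *Let $m\ge12$. Suppose that a deterministic tame algorithm with $s\le m^2/10+1$ registers reads pairs $(u_t,y_t)\in\mathbb R^m\times\mathbb R$, has output in $\{0,1\}$, and outputs $1$ on almost every input. Then it outputs $1$ on the input $y_t=\langle\theta,u_t\rangle$ for almost every $(\theta,u_1,\dots,u_n)$.*

*Proof.* The output is locally constant on regular inputs, so it equals $1$ on all of them. It suffices to show that the stated input is almost always regular.

Regard $z_t$ as a function of $(\theta,u_1,\dots,u_t)$. Let $N_t$ be the space of all $a\in\mathbb R^m$ such that $\langle a,\mathrm d\theta\rangle$ is a linear combination of the coordinates of $\mathrm dz_t$. Put $j=\lfloor m/4\rfloor$, so that $j(m-2j)\ge m^2/8-2>s$. We prove by induction that, almost everywhere, the input is regular through step $t$, the map $z_t$ is a submersion into its manifold, and $\dim N_t<j$.

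Assume this at step $t-1$. We have

$$\mathrm dy_t=\langle u_t,\mathrm d\theta\rangle+\langle\theta,\mathrm du_t\rangle.$$

Thus $(z_{t-1},u_t,y_t)$ is a submersion into $\mathcal M\times\mathbb R^{m+1}$ unless $u_t\in N_{t-1}$, which is a null event. Hence step $t$ almost always avoids the discarded set, and $z_t$ is a submersion. The same identity and the chain rule give

$$N_t\subseteq N_{t-1}+\mathbb Ru_t.\tag{4}$$

Suppose that $\dim N_t=j$ on a set of positive measure. Then this equality and all the preceding properties hold on an open set. There the map $(\theta,u)\mapsto(\theta,z_t)$ has constant rank, so locally its image is a manifold. The space $N_t$ is determined by the tangent space of this image. It therefore has a constant value $N^*$ on a local fiber. With $\theta$ fixed, that fiber has codimension at most $s$ in the variables $(u_1,\dots,u_t)$.

At each point of the fiber, $\dim(N_r\cap N^*)$ goes from $0$ to $j$ as $r$ goes from $0$ to $t$. By (4) it increases by at most one per step, and only if $u_r\in N_{r-1}+N^*$. This subspace has dimension at most $2j$ and is determined by $u_1,\dots,u_{r-1}$. The fiber is thus covered by finitely many definable sets of codimension at least $j(m-2j)>s$, a contradiction.

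Finally, the output step is almost always regular because $z_n$ is a submersion. □

**Proposition 4.2.** *Let $m\ge12$ and $m'\ge1$. Consider a deterministic tame algorithm with at most $m^2/10$ registers and inputs in $\mathbb R^m\times\mathbb R^{m'}$. For almost every $\Theta\in\mathbb R^{m'\times m}$ and $u_1,\dots,u_n\in\mathbb R^m$, its output is a $C^2$ function of the whole stream near $(u_t,\Theta u_t)_{t\le n}$.*

*Proof.* The algorithm that decides regularity accepts almost every input. Replace the last $m'$ coordinates by linear functions of $u_t$, one coordinate at a time. At each stage, fix the rows of $\Theta$ already introduced and the values of the coordinates still to be replaced later. For almost every such choice, Lemma 4.1 applies to the current coordinate. Fubini's theorem completes the stage. □

### 4.2 ARBITRARY UPDATES

In the next two lemmas, $b\le m/4$. The vector $\theta\in\mathbb R^m$ and the matrices $U,U_1,U_2,\dots\in\mathbb R^{m\times b}$ have independent standard Gaussian entries.

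**Lemma 4.3.** *Let $m$ be sufficiently large, $s\le m^2$ and $\Lambda\ge m^2$.*

*(a) Let $(\Omega_z)$ partition $\mathbb R^{m\times b}\times\mathbb R^b$ into $2^s$ sets, and put $T_z(\theta)=\mathbb P_U((U,U^\top\theta)\in\Omega_z)$. Then $\sum_z(\mathbb ET_z^2)^{1/2}\le e^{Cm}$.*

*(b) Let $\varphi$ take values in $[0,1]$, and put $R_e(\theta)=\mathbb E_U\varphi(U,U^\top\theta+e)$. For all $e,e'\in\mathbb R^b$,*

$$\mathbb E\big(|R_e-R_{e'}|-C\Lambda\|e-e'\|\big)_+\le2\Lambda^{-m/10}.$$

*Proof.* Let $U'$ be an independent copy of $U$, and let $V=[U,U']$. Given $V$, the vector $V^\top\theta$ has law $N(0,V^\top V)$.

For part (a), note that $V^\top V\preceq D:=2\operatorname{diag}(U^\top U,U'^\top U')$. The density of $N(0,V^\top V)$ relative to $N(0,D)$ is therefore at most $2^bW$, where

$$W^2=\frac{\det(U'^\top U')}{\det(U'^\top PU')}$$

and $P$ projects onto the orthogonal complement of the range of $U$. Each determinant is a product of $b$ independent chi-square variables with degrees of freedom in $[m/2,m]$. Such a variable satisfies $\mathbb E(\chi^2/m)^{\pm m/8}\le C^m$. By Cauchy-Schwarz, $\mathbb EW^{m/8}\le C^{m^2}$. Hence $2^bW\le e^{Cm}$ except with probability $4^{-m^2}$.

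Let $\pi_z$ be the probability of $\Omega_z$ when the second component has law $N(0,2U^\top U)$ given $U$. Since $\mathbb ET_z^2$ is the probability that both copies fall in $\Omega_z$, we obtain $\mathbb ET_z^2\le e^{Cm}\pi_z^2+4^{-s}$. Take square roots and sum.

For part (b), fix a Schwartz function $k$ on $\mathbb R$ whose Fourier transform equals $1$ on $[-1,1]$. Put $k_\Lambda(x)=\Lambda k(\Lambda x)$. Let $\varphi_1$ be the convolution of $\varphi$ with $k_\Lambda$ in its second argument, along the direction of $e-e'$. Then $\varphi_1$ is $C\Lambda$-Lipschitz in that direction, and $\psi=\varphi-\varphi_1$ is bounded by $C$.

Writing the diagonal entries of $(V^\top V)^{-1}$ as inverse chi-square variables gives

$$\mathbb P(V^\top V\not\succeq\Lambda^{-1}I)\le m(C/\Lambda)^{m/4}.$$

Outside this event, $V^\top\theta$ has an independent $N(0,1/\Lambda)$ component in the direction of convolution. If $\phi$ is its density, then $\|\phi-k_\Lambda*\phi\|_1\le Ce^{-c\Lambda}$. This follows from $\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)$. Consequently,

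$$\mathbb E_\theta\big[\mathbb E_U\psi(U,U^\top\theta+e)\big]^2\le Cm(C/\Lambda)^{m/4}+Ce^{-c\Lambda}\le\Lambda^{-m/5}.$$

The same bound holds for $e'$, and the claim follows. □

**Lemma 4.4.** *For each $K\ge2$ there is $m_0(K)$ such that the following holds for $m\ge m_0(K)$, $s\le m^2$ and $\Lambda\ge m^2$. Suppose that a deterministic $s$-bit algorithm reads the $K$ pairs $(U_j,U_j^\top\theta+e_j)$ and outputs a number in $[0,1]$. For all fixed shifts with $\|e_j\|\le\Lambda^{-6K}$, its expected output is within $3K/\Lambda$ of a number that does not depend on the shifts.*

*Proof.* Let $P_j(z,\theta)$ be the expected output given $\theta$ and given that the state before step $j$ is $z$. Put

$$\lambda_j=\Lambda^{6(K+1-j)},\qquad\rho_j=\Lambda^{-2}/\lambda_{j+1},\qquad\varsigma_j=\Lambda^{-3}\rho_j\ge\Lambda^{-6K}.$$

With $g\sim N(0,I_b)$, define $H_{K+1}=P_{K+1}$ and

$$H_j(z,\theta)=\mathbb E_{U,g}\,H_{j+1}\big(\Phi_j(z,U,U^\top\theta+\varsigma_jg),\theta\big).$$

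These functions do not depend on the shifts. By induction, $H_j$ is Lipschitz in $\theta$ with constant $\lambda_{j+1}+\sqrt m/\varsigma_j\le\lambda_j$. Let

$$a_j=\max_z\mathbb E_\theta\big(|P_j-H_j|(z,\theta)-2(K+1-j)/\Lambda\big)_+.$$

Fix $z$, and let $T_{z'}(\theta)$ be the probability of moving from $z$ to $z'$ at step $j$. Then

$$(P_j-H_j)(z,\theta)=\sum_{z'}T_{z'}(\theta)(P_{j+1}-H_{j+1})(z',\theta)+\Delta(\theta),$$

where

$$\Delta(\theta)=\mathbb E_{U,g}\big[H_{j+1}(\Phi_j(z,U,U^\top\theta+e_j),\theta)-H_{j+1}(\Phi_j(z,U,U^\top\theta+\varsigma_jg),\theta)\big].$$

By Cauchy-Schwarz and Lemma 4.3(a), the absolute value of the sum exceeds $2(K-j)/\Lambda$ by at most $e^{Cm}\sqrt{a_{j+1}}$ in expectation.

To bound $\Delta$, write $\theta=\theta_0+\rho_j\theta_1$, with $\theta_1$ standard Gaussian and independent of $\theta_0$. Replacing the second argument of $H_{j+1}$ by $\theta_0$ changes $\Delta$ by at most $2\|\theta_1\|/\Lambda^2$. The expected excess of this quantity over $1/\Lambda$ is at most $\Lambda^{-m}$.

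Now condition on $\theta_0$ and $g$. Apply Lemma 4.3(b) in the variable $\theta_1$ to

$$\varphi(U,y)=H_{j+1}\big(\Phi_j(z,U,U^\top\theta_0+\rho_jy),\theta_0\big),$$

with shifts $e_j/\rho_j$ and $\varsigma_jg/\rho_j$. Their expected distance is at most $(1+\sqrt m)\Lambda^{-3}$. Averaging gives $\mathbb E(|\Delta|-2/\Lambda)_+\le3\Lambda^{-m/10}$. Hence

$$a_j\le e^{Cm}\sqrt{a_{j+1}}+3\Lambda^{-m/10},\qquad a_{K+1}=0.$$

It follows that $a_1\le16e^{2Cm}\Lambda^{-m2^{-K}/10}\le1/\Lambda$ for large $m$. The required number is $\mathbb EH_1(z_0,\theta)$. □

We now lengthen the stream. Define a random sequence $\mathcal U_J(m)$ of $K^J$ vectors in $\mathbb R^m$ recursively. The sequence $\mathcal U_0(m)$ consists of the first basis vector. For $J\ge1$, let $b=\lfloor m/4\rfloor$ and take $K$ independent copies of $\mathcal U_{J-1}(b)$. Multiply the $j$-th copy by a fresh matrix $U_j$, and concatenate the results.

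**Proposition 4.5.** *Suppose that $\lfloor m/4^J\rfloor\ge\max\{m_0(K),\sqrt s\}$ and $\Lambda\ge m^2$. Let $(u_t)\sim\mathcal U_J(m)$, and let $\theta\sim N(0,I_m)$ be independent. Suppose that an $s$-bit algorithm with output in $[0,1]$ reads $(u_t,\langle\theta,u_t\rangle+e_t)$, where the $e_t$ are fixed and $|e_t|\le\Lambda^{-7KJ-1}$. Then setting all $e_t$ to zero changes its expected output by at most $30K^J/\Lambda$.*

*Proof.* Condition on the seed, and let $\zeta_J$ be the largest possible change. A Gaussian shift bound gives $\zeta_0\le1/\Lambda$.

For $J\ge1$, the $j$-th part of the stream has the form $(U_ju',\langle U_j^\top\theta,u'\rangle+e_t)$. Replace $U_j^\top\theta$ by $U_j^\top\theta+\Lambda^{-7K}\theta_j$, with independent $\theta_j\sim N(0,I_b)$. All $\|\theta_j\|$ are at most $\Lambda$ except with probability $K/\Lambda$. Conditionally on the $\theta_j$ and the inner sequences, Lemma 4.4 applies. The replacement therefore changes the expected output by at most $7K/\Lambda$.

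Next fix $j$, and condition on everything except $\theta_j$ and the $j$-th inner sequence. The $j$-th part is now an instance of depth $J-1$ with perturbations $\Lambda^{7K}e_t$. Removing them costs at most $\zeta_{J-1}$. Do this for each $j$, and then undo the replacement. We obtain $\zeta_J\le K\zeta_{J-1}+14K/\Lambda$, which proves the claim. □

## 5 PROOFS FOR SECTION 3

For independent symmetric vectors in a Euclidean space, conditioning on everything but the signs and applying Jensen's inequality gives

$$\mathbb E\Big\|\sum_t\xi_t\Big\|^p\le\sum_t\mathbb E\|\xi_t\|^p.\tag{5}$$

For centered vectors, symmetrization gives the same bound with a factor $2^p$.

*Proof of Proposition 3.1.* Let $\xi$ have the average of the laws of $G_t-\mu$, and work in the span of its support. The theorem of Lewis [1978] provides coordinates in which $\mathbb E[\xi\xi^\top\|\xi\|^{p-2}]=I$. In these coordinates $\mathbb E\|\xi\|^p\le d$, and

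$$\|v\|^2=\mathbb E\langle\xi,v\rangle^2\|\xi\|^{p-2}\le\|v\|^{2-p}\sigma(v)^p.$$

Thus $\sigma^*\le\|\cdot\|$ on this span. By (5) and Markov's inequality, the failure probability is at most $4d/(n^\beta\epsilon^p)$. □

*Proof of Theorem 3.2.* The argument works for every $\epsilon>0$. Let $m=\lceil d/2\rceil$ and $m'=\lfloor d/2\rfloor$. Let $E$ be an $m'\times n$ matrix with independent entries and i.i.d. columns $E_t$. Suppose that the entries of row $i$ are symmetric about $\nu_i$, with central $p$-th moment at most $\sigma_0^p$. For independent standard Gaussian $\Theta$ and $u_t$, set

$$G_t=(u_t,\ \Theta u_t+\eta E_t).$$

Given $\Theta$, these samples are i.i.d. By (5), they satisfy Assumption 1.1 with

$$\sigma(v_1,v_2)^p=\|v_1+\Theta^\top v_2\|^p+(\eta\sigma_0)^p\|v_2\|_p^p.$$

Write $\widehat G=(\widehat G_1,\widehat G_2)$ and $\widehat E=(\widehat G_2-\Theta\widehat G_1)/\eta$. Take $v_2$ to be a basis vector and $v_1=-\Theta^\top v_2$. Accuracy then gives

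$$\mathbb P(\|\widehat E-\nu\|_\infty>\epsilon\sigma_0)\le\delta.$$

By Proposition 4.2, almost surely $\widehat E=a/\eta+\mathcal L(E)+o(1)$ as $\eta\downarrow0$. The vector $a$ and the linear map $\mathcal L$ depend only on $\Theta$, the $u_t$ and the seed. Fatou's lemma yields

$$\mathbb P\big(a\ne0\ \text{ or }\ \|\mathcal L(E)-\nu\|_\infty>\epsilon\sigma_0\big)\le\delta.\tag{6}$$

First take $E=\nu\mathbf 1^\top$, let $\sigma_0\downarrow0$, and average over a Gaussian $\nu$. With probability at least $1-\delta$, we get $\mathcal L(\nu\mathbf 1^\top)=\nu$ for all $\nu$. Let $w_{it}$ be the coefficient of $E_{it}$ in $\mathcal L(E)_i$. On this event $\sum_tw_{it}=1$ for every $i$, so

$$\sum_t|w_{it}|\,\mathbb 1\{|w_{it}|\ge1/(2n)\}\ge1/2.$$

Next take $\nu=0$ and $\sigma_0=1$. Let the entries of $E$ be $\pm\min\{\alpha/V,4\epsilon n\}$, with a uniform sign, $V$ uniform on $[0,1]$, and $\alpha=(\beta/p)(4\epsilon n)^{-\beta}$. Integrating the tail shows that the $p$-th moment is at most $1$. If $|w_{it}|\ge1/(2n)$, then

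$$\mathbb P(|w_{it}E_{it}|>\epsilon\mid\mathcal L)=\min\{1,\alpha|w_{it}|/\epsilon\}.$$

On the event above, some term therefore exceeds $\epsilon$ with conditional probability at least $1-e^{-m'\alpha/(2\epsilon)}$. For at least one of the two signs of that term, $|\mathcal L(E)_i|>\epsilon$. By (6),

$$\delta\ge\tfrac12(1-\delta)\big(1-e^{-m'\alpha/(2\epsilon)}\big).$$

Since $\delta\le1/8$, this implies $m'\alpha\le8\delta\epsilon$, which is (3). □

*Proof of Theorem 3.3.* We may assume that $d=2m$, by appending a zero coordinate if necessary. We may also assume that $n\le(d/(\delta\epsilon^p))^{1/\beta}=d^{O(1)}$. By adding ignored samples, at the cost of a factor two, we take $n$ to be a power of two. Constants in this proof depend on $\beta,\gamma,A$. Let $\zeta=d^{-C_1}$, with $C_1$ sufficiently large.

**Step 1: three properties of the estimator.** Choose a constant $K$ so that $J=\lceil\log_Kn\rceil$ satisfies $4^J\le d^{\gamma/3}$. Let $\Lambda$ be a sufficiently large constant power of $d$, and put $\eta=\Lambda^{-7KJ-2}$.

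Independently draw $(u_t)\sim\mathcal U_J(m)$, a standard Gaussian matrix $\Theta\in\mathbb R^{m\times m}$, a Haar orthogonal matrix $O$, and uniform signs $\varepsilon_t$. For $E\in\mathbb R^{m\times n}$, feed the estimator

$$G_t=c_0\big(\varepsilon_tu_t,\ O(\varepsilon_t\Theta u_t+\eta E_t)\big),\qquad t\le n,$$

and put $\widehat E=(O^\top\widehat G_2-\Theta\widehat G_1)/(c_0\eta)$. The scale $c_0$ is chosen below.

(I) *For orthogonal $B$, replacing $E$ by $BE$ changes the law of $\widehat E$ into that of $B\widehat E$.* This follows by substituting $(OB^{-1},B\Theta)$ for $(O,\Theta)$.

(II) *If two matrices with entries bounded by $\Lambda$ agree on a set of rows, then the joint laws of the corresponding coordinates of $\widehat E$ are within $\zeta$ in total variation.* Change the other rows one at a time. When changing row $i$, condition on $O$, the signs and all other rows of $\Theta$. Any event about the retained coordinates is then an output of an $s$-bit algorithm as in Proposition 4.5. The total change is at most $60mK^J/\Lambda\le\zeta$.

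(III) *Suppose that $E$ has independent entries, and that those in row $i$ are symmetric about $\nu_i\in[-1,1]$ with central $p$-th moment at most $\sigma_i^p$, where $\sigma_i\in[1/\Lambda,\Lambda]$. Then*

$$\mathbb P\big(|\widehat E_i-\nu_i|>\epsilon\sigma_i\text{ for some }i\big)\le2\delta.$$

Indeed, by Markov's inequality, $\max_t\|u_t\|\le R:=\Lambda^{J+1}$ and $\|\Theta\|\le\Lambda$ except with probability $\delta$. Condition on such values of $u$ and $\Theta$, and on $O$. By (5), Assumption 1.1 holds with

$$\sigma(v_1,Ow)=c_0\Big(R^p\|v_1+\Theta^\top w\|^p+\eta^p\sum_i\sigma_i^p|w_i|^p\Big)^{1/p}.$$

For a suitable $c_0=e^{-O(\log^2d)}$, the instance is $e^{O(\log^2d)}$-bounded. Accuracy now gives (III).

All random matrices used below have entries bounded by $\Lambda$ except with probability $\zeta$. We absorb this event into the $O(\zeta)$ errors.

**Step 2: test rows.** For each integer $i\ge1$ with $x_i:=2^i/(12n)\le1$, put $q_i=(x_i/\epsilon)^p/2$. Let $L=\lfloor\sqrt m\rfloor$, and choose a constant $H$ with $nq_iL^{-H}\le1$ for all $i$.

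For $0\le j\le H$, a row of *type $(i,j)$* has independent entries

$$\sqrt n\,L^{-j/2}(N-N'),\qquad N,N'\ \text{independent Poisson}(q_iL^{j-H}/2).$$

We say that it *hits* if its coordinate of $\widehat E$ has absolute value at least $\sqrt n\,L^{-j/2}x_i$. Since $\mathbb E|N-N'|^p\le\mathbb E(N-N')^2\le q_i$, a hit is a failure in the sense of (III), with $\sigma=\sqrt nL^{-j/2}q_i^{1/p}$. The sum of $L$ independent rows of type $(i,j)$, divided by $\sqrt L$, has type $(i,j+1)$.

Reserve $m_i=\lfloor m/(4(H+1)i^2)\rfloor$ independent *test rows* of each type $(i,j)$. They occupy at most $m/2$ rows. Call the remaining rows *working rows*, and set them to zero unless specified otherwise. Let $\mathcal G$ be the event that no test row hits.

**Step 3: a single sample has influence.** For a dyadic interval $I\subseteq\{1,\dots,n\}$, put $\sqrt{n/|I|}\,\mathbf 1_I$ in the first working row, and define

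$$M(I)=\mathbb E\Big[\mathbb 1_{\mathcal G}\min\big\{\sqrt{|I|/n}\,|\widehat E_1|,\,1\big\}\Big].$$

Applying (III) with $\nu_1=1$ and $\sigma_1=1/2$ gives $M(\{1,\dots,n\})\ge3/8$.

If $I'$ and $I''$ are the halves of $I$, place their rows in two working positions and rotate by $\pi/4$. The first rotated row is the row of $I$. By (I), (II) and the subadditivity of $\min\{|\cdot|,1\}$,

$$M(I)\le M(I')+M(I'')+O(\zeta).$$

Hence $\sum_tM(\{t\})\ge1/3$.

Let the working row be $\sqrt n\,\mathbf 1_{\{T\}}$, with $T$ uniform. Put $W=|\widehat E_1|/\sqrt n$ and $\pi_i=\mathbb P(\mathcal G,\ W\ge x_i)$. Since

$$\min\{W,1\}\le x_1+\sum_ix_i\mathbb 1\{W\ge x_i\},$$

we have $\sum_i2^i\pi_i\ge2$. We may therefore fix an index $i$ with

$$\pi_i\ge2^{-i}/i^2.\tag{7}$$

**Step 4: influences accumulate.** Let $h_j$ be the probability that $\mathcal G$ holds and a single working row of type $(i,j)$ hits. Consider the event that such a row with $j=0$ contains exactly one Poisson point. By (I), its sign does not matter, so

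$$h_0\ge e^{-1}nq_iL^{-H}\pi_i.$$

Now use $L$ independent working rows of type $(i,j)$, and let $S$ count their hits. By (II), $\mathbb E[S\mathbb 1_{\mathcal G}]\ge Lh_j-O(L\zeta)$. By (I), these rows are exchangeable with the $m_i$ test rows of the same type. On $\mathcal G$, all hits among these $L+m_i$ rows fall on working rows. Thus

$$\mathbb P(\mathcal G,\ S>r)\le(L/m_i)^r\le\zeta$$

for a sufficiently large constant $r$. It follows that $\mathbb P(\mathcal G,\ S\ge1)\ge Lh_j/r-O(L\zeta)$.

By (I) and the symmetry of the rows, the law of $\widehat E$ is invariant under sign changes of the working coordinates. If one of them reaches the threshold, their signed sum does so with conditional probability at least $1/2$. Rotate the working rows so that the first becomes their sum divided by $\sqrt L$, and apply (I) and (II). This gives

$$h_{j+1}\ge Lh_j/(2r)-O(L\zeta).$$

After $H$ steps, $h_H\ge c\,nq_i\pi_i-O(L^H\zeta)$. By (7) and the choice of $C_1$, the error term is at most half of the first term.

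Finally, a working row of type $(i,H)$ is exchangeable with $m_i$ test rows. In the event defining $h_H$, it is the only one of them that hits. By (III), $h_H\le2\delta/(m_i+1)$. Combining the two bounds with (7),

$$\delta\ge c\,\frac m{i^2}\cdot n\Big(\frac{2^i}{n\epsilon}\Big)^p\cdot\frac{2^{-i}}{i^2}=c\,\frac{m}{n^\beta\epsilon^p}\cdot\frac{2^{i\beta}}{i^4}.$$

The last factor is bounded below by a positive constant depending on $\beta$. This proves (3). □

*Proof of Theorem 3.4.* We first establish the properties of the weights. The right side of (2) is nondecreasing in $c$. If $c_i$ is the largest coordinate of a feasible vector, then $c_i\le\sqrt{c_i}/r_i(\mathbf 1)$, so feasible vectors are bounded. Their coordinatewise supremum is feasible by monotonicity. It satisfies (2) with equality, since the right side of (2) defines another feasible vector.

For this greatest vector, put $\omega_i=\min\{1,\tau/r_i\}$. Adding vectors to the list can only increase $\omega_i$, because a feasible vector stays feasible when padded with zeros.

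We claim that $\omega_i=1$ for at least $k/2$ indices. Repeat the construction with $Q+\lambda I$ for a fixed $\lambda>0$, obtaining $c^\lambda$ and $r^\lambda$. Then

$$\sum_i\min\{r_i^\lambda,\tau\}=\sum_ic_i^\lambda(r_i^\lambda)^2\le d+1.$$

At least $k/2$ indices therefore have $r_i^\lambda\le\tau$, or equivalently $c_i^\lambda\ge1/\tau$. As $\lambda\downarrow0$, the vectors $c^\lambda$ decrease. Their limit is feasible for every fixed $\lambda$, and hence for (2). The claim follows.

Over the indices with $\omega_i>0$, put $b_i=\omega_iy_i$ and $l_i=\omega_ir_i\le\tau$. Then $Q=\sum_ib_ib_i^\top/l_i$ and $l_i^2=b_i^\top Q^+b_i$. With $B_{ij}=b_i^\top Q^+b_j/l_j$, we obtain

$$b_i=\sum_jB_{ij}b_j,\qquad\sum_iB_{ij}^2\le\tau.$$

Let $\varepsilon_i$ be independent signs, and let $\ell$ range over linear functionals with $\sum_i|\ell(b_i)|\le1$. The Rademacher contraction inequality [Ledoux and Talagrand, 1991, Section 4.5] states that removing the absolute values below can only increase the expectation of a convex increasing function of the supremum. Thus, for every index set $S$ and $\lambda>0$,

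$$\mathbb E\exp\Big(\lambda\sup_\ell\sum_{i\in S}\varepsilon_i|\ell(b_i)|\Big)\le\mathbb E\exp\Big(\lambda\max_j\Big|\sum_{i\in S}\varepsilon_iB_{ij}\Big|\Big)\le2k\,e^{\lambda^2\tau/2}.\tag{8}$$

We turn to the error. For $\sigma(v)\le1$, let $\ell_v(Y,a)=\langle Y-a\mu,v\rangle$. By (5), $\mathbb E|\ell_v(y_i)|\le\epsilon/24$. We use only the weaker bound $\epsilon/12$. If the error exceeds $\epsilon$, then some such $v$ has $\sum_i\omega_i|\ell_v(y_i)|>k\epsilon/2$.

Let $y_i'$ be an independent copy of $y_i$. With conditional probability at least $1/2$, the same $v$ has $\sum_i|\ell_v(y_i')|\le k\epsilon/6$. Form the weighted vectors $b_i,b_i'$ for the joint list of $2k$ vectors. The original weights only increase, so

$$\sum_i\big(|\ell_v(b_i)|-|\ell_v(b_i')|\big)>\frac12\sum_i\big(|\ell_v(b_i)|+|\ell_v(b_i')|\big).$$

Randomly swapping $y_i$ with $y_i'$ preserves the joint law and inserts independent signs on the left. The inequality then forces one of two suprema of the form in (8), for the joint list, to exceed $1/4$. The failure probability is therefore at most $16k\,e^{-1/(32\tau)}\le\delta$.

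The algorithm uses $kh$ samples and $kd$ registers, and all its steps are semialgebraic. An invertible affine map of the data acts linearly on the $y_i$ and leaves every $r_i$ unchanged, which gives equivariance.

On a $\kappa$-bounded instance, replace each sample of norm above $(2d\kappa/\epsilon)^{C}$ by zero, and round the others to a grid of spacing $(2d\kappa/\epsilon)^{-C}$. For $C$ depending on $\beta$, this moves each sample by at most $\epsilon/(24\kappa)$ in expected norm. The bound $\epsilon/12$ is preserved, and the proof applies unchanged. □

*Proof of Corollary 3.5.* Given an i.i.d. instance in $\mathbb R^d$, use the gradients $(G_t,1)$ and the set

$$\mathcal X=\{(x,\ 2\epsilon a-\langle\mu,x\rangle):\ \sigma(x)\le a/2,\ 0\le a\le1\}.$$

The moment condition holds, and the objective equals $2\epsilon a$. Write the estimate as $(g,g_0)$. If $g_0\le0$ or $\sigma^*(g/g_0-\mu)>4\epsilon$, then some minimizer has $a=1$ and is not $\epsilon$-optimal. Hence $g/g_0$, set to zero when $g_0\le0$, is a tame $(4\epsilon,\delta)$-accurate estimator. The proof of Theorem 3.2 applies. □

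*Proof of Corollary 3.6.* Write the data matrix as $(u,y)$, where $y$ is its last row. Apply Proposition 4.2 with $m'=1$. Equivariance under shears shows that $\widehat G$ is differentiable at $(u,0)$ for almost every $u$. Equivariance also gives

$$\widehat G(u,\eta y)=\operatorname{diag}(1,\dots,1,\eta)\,\widehat G(u,y).$$

Letting $\eta\to0$ shows that the last coordinate is linear in $y$ and that the other coordinates do not depend on $y$. By equivariance under permutations, each coordinate is almost everywhere the same linear function of its own row. Translation equivariance makes the weights sum to one. □
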